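# One-Bit Compressed Sensing with Arbitrarily Dependent Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $k$-sparse unit vector in $\mathbb R^d$ from $n$ binary measurements produced by unknown, possibly distinct, mapping functions. Existing guarantees at this level of generality assume independent sensing vectors. We remove that assumption. For every jointly Gaussian matrix with standard normal rows, and for arbitrary measurable mapping functions, one step of hard thresholding has mean squared error $O(\sigma^2k\log(ed/k)/(\lambda^2n))$. Here $\lambda$ is the usual correlation parameter and $\sigma^2$ bounds the covariance of a single column. Nothing is assumed about the dependence between columns. The bound is optimal in all five parameters. We also prove an exponential tail bound, which loses at most a factor $O(\log(e\sigma^2k))$ and loses nothing for independent rows. The proof splits the matrix into independent layers by repeated Forster transforms and applies the Brascamp–Lieb inequality to each layer.

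## 1 Introduction

In 1-bit compressed sensing (CS) [4], a sparse signal $\bar x\in\mathbb R^d$ is probed by sensing vectors $a_1,\dots,a_n$, and each inner product $\langle a_i,\bar x\rangle$ is reported through one bit $y_i$. Ideally this bit is the sign. Noise and imperfect hardware may replace the sign by an unknown mapping function, which can change from one measurement to the next. Guarantees for this problem come in two kinds.

**Independent Sensing Vectors.** For independent Gaussian $a_i$, the mapping function need not be known, monotone or continuous [16, 18]. Shen [20] allows a different function for each measurement. He shows that hard thresholding of $\sum_iy_ia_i$ has error $O(\lambda^{-1}\sqrt{k\log d/n})$ with high probability.

**Dependent Sensing Vectors.** Sensing vectors are dependent when the signal is convolved with a random pulse, or when covariates are observed over time. The 1-bit results for convolutions [9, 10] treat a specific quantizer and a specific matrix. They use random subsampling of the rows to restore some independence.

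We ask whether the guarantee for unknown mapping functions needs independence at all.

### 1.1 Our Contributions

We show that it does not. We keep the estimator and the mapping functions of [20] and allow any jointly Gaussian law for the sensing vectors.

- The mean squared error is at most $\mathrm C\sigma^2k\log(ed/k)/(\lambda^2n)$. Dependence enters only through the single-column parameter $\sigma$. It equals one for circulant and Toeplitz matrices, and for many matrices that have no shift structure.
- An exponential tail bound holds with one additional logarithmic factor. That factor equals one for independent rows, so the main theorem of [20] is a special case.
- A matching lower bound shows that the mean squared error bound, including the factor $\sigma^2$, cannot be improved by any estimator.

### 1.2 Related Works

The generalized Lasso [17] allows correlation inside a sensing vector, but the vectors remain independent. Recent work obtains guarantees uniform in the signal for a class of discontinuous mapping functions, again with independent Gaussian vectors [1]. For linear measurements, random convolutions are analyzed through suprema of chaos processes [13]. That approach uses the fact that the relevant statistics are quadratic, which fails here.

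We use two classical tools. One is the Brascamp–Lieb inequality [5], in the Gaussian form of Chen, Dafnis and Paouris [7]. The other is the radial isotropic position of Barthe [3] and Forster [11]. Passing to a subspace on which this position exists is an idea also found in [8].

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|z\|_{(m)}=\max_{|T|\le m}\|z_T\|$. The symbol $\preceq$ is the semidefinite order, and $\operatorname{diag}$ forms a diagonal or block diagonal matrix indexed by $i$. The letters $\mathrm C,\mathrm c$ denote positive absolute constants that may vary between occurrences.

**Overview.** Section 2 describes the model and the estimator. Section 3 contains the main results, Section 4 their extensions, and Section 5 an open question. Complete proofs are in Appendix A.

## 2 Preliminaries

Let $\bar x\in\mathbb R^d$ be a fixed unit vector, and let $A\in\mathbb R^{n\times d}$ have rows $a_1,\dots,a_n$. We observe $A$ and $y\in\{-1,1\}^n$, where

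$$\mathbb E[y_i\mid A]=\theta_i(\langle a_i,\bar x\rangle),\qquad i=1,\dots,n.\tag{2.1}$$

The functions $\theta_i:\mathbb R\to[-1,1]$ are measurable and unknown. Put $\lambda_i=\mathbb E[G\,\theta_i(G)]$ for $G\sim N(0,1)$.

### 2.1 The Non-Convex Estimator

For $1\le k\le d$, let $\hat x$ solve

$$\max_x\ y^\top Ax\quad\text{s.t.}\quad\|x\|_0\le k,\ \|x\|=1.\tag{2.2}$$

A solution is obtained by keeping the $k$ entries of $A^\top y$ of largest magnitude and normalizing [2, 20]. The estimator uses no knowledge of the $\theta_i$ or of the law of $A$.

## 3 Main Results

We make three assumptions.

- **(A1)** Given $A$, the labels are independent and satisfy (2.1).
- **(A2)** The entries of $A$ are jointly Gaussian, and each row has law $N(0,I_d)$.
- **(A3)** $\lambda:=\frac1n\sum_i\lambda_i>0$.

This is the setting of [20] with independence of the rows deleted. Define

$$\sigma^2=\max_{j\le d}\|\operatorname{Cov}(Ae_j)\|,\qquad\kappa=\|\operatorname{Cov}(A\bar x)\|.$$

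Both are at least one. The triangle inequality in $L^2$ gives $\kappa\le\sigma^2\|\bar x\|_1^2$, so $\kappa\le\sigma^2k$ for a $k$-sparse signal.

**Theorem 3.1.** *Assume (A1)–(A3) and $\|\bar x\|_0\le k$. Then*

$$\mathbb E\|\hat x-\bar x\|^2\le\frac{\mathrm C\sigma^2}{\lambda^2}\cdot\frac{k\log(ed/k)}{n}.\tag{3.1}$$

*Moreover, for every $t>0$, with probability at least $1-e^{-t}$,*

$$\|\hat x-\bar x\|^2\le\frac{\mathrm C\sigma^2\log(e\kappa)}{\lambda^2}\cdot\frac{k\,(\log(ed/k)+t)}{n}.\tag{3.2}$$

**Remark 3.2.** Independent rows have $\sigma=\kappa=1$, and $t=10\log d$ recovers [20, Theorem 3.1]. The condition $\sigma=1$ is much weaker than independence. For a Toeplitz matrix and a signal that is constant on $k$ consecutive coordinates, neighboring inner products have correlation $1-1/k$, yet $\sigma=1$.

### 3.1 Structured Sensing Matrices

Let $\omega_1,\omega_2,\dots$ be independent standard normal variables. Call $A$ a *Latin design* if $A_{ij}=\pm\omega_{m(i,j)}$, where signs and indices are deterministic and no index repeats within a row or a column. Any set of distinct rows of a Gaussian circulant, Toeplitz, Hankel or multidimensional convolution matrix is an example. Latin designs satisfy (A2) with $\sigma=1$.

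**Corollary 3.3.** *For a Latin design, under the conditions of Theorem 3.1, $\mathbb E\|\hat x-\bar x\|^2\le\epsilon^2$ whenever $n\ge\mathrm C(\lambda\epsilon)^{-2}k\log(ed/k)$.*

For signs flipped independently with average probability $p<1/2$, we have $\lambda=\sqrt{2/\pi}\,(1-2p)$. A Toeplitz design stores $n+d-1$ numbers, and $\hat x$ is computed in time $O((n+d)\log(n+d))$ instead of $O(nd)$.

### 3.2 Serially Correlated Sensing Vectors

Let $a_1\sim N(0,I)$ and $a_{i+1}=\Phi_ia_i+(I-\Phi_i\Phi_i^\top)^{1/2}w_i$, where the $w_i$ are fresh standard normal vectors and the $\Phi_i$ are deterministic with $\|\Phi_i\|\le\varrho<1$. Then $|\operatorname{Cov}(A_{ij},A_{i'j})|\le\varrho^{|i-i'|}$, and summing over $i'$ gives the following.

**Corollary 3.4.** *For these sensing vectors, Theorem 3.1 holds with $\sigma^2\le(1+\varrho)/(1-\varrho)$.*

### 3.3 Optimality

For a given law of $A$, let $\mathcal R$ be the minimax mean squared error over $k$-sparse unit signals and mapping functions with $\lambda\ge\lambda_0$.

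**Proposition 3.5.** *Let $d\ge3$, $2\le k\le d$ and $0<\lambda_0\le1/8$. Every design satisfying (A2) has*

$$\mathcal R\ge\mathrm c\min\Big\{1,\frac{k\log(ed/k)}{\lambda_0^2n}\Big\}.$$

*For every divisor $m$ of $n$, some such design has $\sigma^2=m$ and*

$$\mathcal R\ge\mathrm c\min\Big\{1,\frac{\sigma^2k\log(ed/k)}{\lambda_0^2n}\Big\}.$$

Thus (3.1) is the minimax rate for each design with bounded $\sigma$, and its dependence on $\sigma$ is sharp in the worst case.

### 3.4 Proof Sketch of Theorem 3.1

As in [20], optimality of $\hat x$ reduces the problem to the fluctuation of $A^\top y$. After conditioning on the label noise, we need the following estimate.

**Proposition 3.6.** *Assume (A2) and $\|\bar x\|_1^2\le k\le d$. Let $f_i:\mathbb R\to[-1,1]$ be measurable, and set*

$$g=A\bar x,\qquad h=\log(ed/k),\qquad Z=\sum_i\big(f_i(g_i)a_i-\mathbb E[f_i(g_i)a_i]\big).$$

*There is an absolute constant $\mathrm C_0$ such that:*

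*(a) If $n\ge\mathrm C_0\sigma^2kh$, then $\mathbb E\|Z\|_{(2k)}^2\le\mathrm C\sigma^2nkh$.*

*(b) If $t>0$ and $n\ge\mathrm C_0\sigma^2k(h+t)$, then $\|Z\|_{(2k)}^2\le\mathrm C\sigma^2\log(e\kappa)\,nk(h+t)$ with probability at least $1-e^{-t}$.*

A single application of the Brascamp–Lieb inequality inflates the variance of every coordinate by $\kappa$. This leads to a sample size quadratic in $k$.

We instead write $A$ as a sum of $O(\log(e\kappa))$ independent layers. Layer $q$ inflates variances by about $2^q$, but the layers above it are spanned by at most $2^{-q}n$ Gaussian variables. The two effects cancel, and summing over layers gives (b).

For (a) we must avoid paying for each layer. The layers share the variance of $f_i(g_i)$, which is at most one in total. This can be exploited in an exponential moment as long as no single entry of a layer has too large a variance. Each row has few exceptional entries per layer. We control these, for all columns at once, by a second moment computation.

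### 3.5 Comparison to Prior Works

Plan, Vershynin and Yudovina [18] obtain the rate in (3.1) for independent rows and a common mapping function. Shen [20] allows distinct functions, with $\log d$ in place of $\log(ed/k)$. Theorem 3.1 gives the sharper rate for distinct functions and arbitrary Gaussian dependence.

Dirksen, Jung and Rauhut [9, Theorem 4.1] analyze hard thresholding for the sign function and a randomly subsampled Gaussian circulant matrix. For small error $\epsilon$ they need about $\epsilon^{-4}k\log(ed/(k\epsilon))$ measurements and $k\lesssim\epsilon^2\sqrt{d/\log d}$. Dirksen and Mendelson [10] reach $\epsilon^{-2}k\log(ed/k)$ up to polylogarithmic factors, using uniform dithering and random subsampling. Corollary 3.3 needs no sparsity restriction, extra logarithm, dithering, random subsampling or circulant structure, and it allows any mapping functions. On the other hand, [9, 10] are uniform in the signal, and [10] permits sub-Gaussian generators and adversarial flips. Our theorem, like that of [20], concerns a fixed signal.

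For the sign function and independent rows, iterative methods achieve error $\tilde O(k/n)$ [14, 6], and related results cover logistic and probit models [15]. These use the form of the mapping function. By Proposition 3.5, no faster rate is possible over the class considered here.

## 4 Extensions

### 4.1 Support Recovery

If $\|\hat x-\bar x\|$ is smaller than $\bar x_{\min}:=\min\{|\bar x_j|:\bar x_j\ne0\}$, then $\hat x$ cannot vanish on the support of $\bar x$.

**Corollary 4.1.** *Under the conditions of Theorem 3.1, if $\bar x_{\min}^2$ exceeds the right side of (3.2), then $\operatorname{supp}(\bar x)\subset\operatorname{supp}(\hat x)$ with probability at least $1-e^{-t}$.*

### 4.2 Norm Estimation

We use the augmentation of [12, 20]. Let $\|\bar x\|\le R$ and $\|\bar x\|_0<k\le d$. Observe $y_i=\operatorname{sign}(\langle a_i,\bar x\rangle+b_i)$, where $b\sim N(0,R^2I)$ is known and independent of $A$. Let $(z,z_0)\in\mathbb R^d\times\mathbb R$ solve (2.2) for the matrix $[A,\ b/R]$, and put $\tilde x=Rz/\max\{z_0,2^{-1/2}\}$.

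**Corollary 4.2.** *Under (A2), $\mathbb E\|\tilde x-\bar x\|^2\le\mathrm CR^2\sigma^2k\log(ed/k)/n$.*

Indeed, the augmented matrix has the same $\sigma$, and Theorem 3.1 applies to $(\bar x,R)/\|(\bar x,R)\|$. The map $(z,z_0)\mapsto\tilde x$ sends this vector to $\bar x$ and is $\mathrm CR$-Lipschitz on the sphere.

### 4.3 Model Misspecification

**Theorem 4.3.** *Assume (A1)–(A3), let $\bar x$ be any unit vector, and put $k'=\max\{k,\lceil\|\bar x\|_1^2\rceil\}$. For every $k$-sparse unit vector $z$,*

$$\big(\mathbb E\|\hat x-\bar x\|^2\big)^{1/2}\le\|z-\bar x\|+\frac{\mathrm C\sigma}{\lambda}\sqrt{\frac{k'\log(ed/k')}{n}}.$$

## 5 Conclusion

One-shot hard thresholding attains the minimax mean squared error for unknown mapping functions without independence of the sensing vectors. It is enough to control each column separately. We have not determined whether the factor $\log(e\kappa)$ in the tail bound (3.2) is necessary.

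## A Omitted Proofs

### A.1 Gaussian Tools

All Gaussian variables below are centered. We say that $U$ has *proxy* $V$ on a range of $\mu$ if $\log\mathbb Ee^{\mu U}\le\mathrm C\mu^2V$ on that range. If no range is given, it is $\mathbb R$. A proxy bounds the variance up to a constant. By Hölder's inequality, proxies add over a bounded number of summands, and the range shrinks by a constant factor.

We use [7, Theorem 1(i)]: if $Y=(Y_1,\dots,Y_n)$ is a Gaussian vector split into blocks, and $\operatorname{Cov}Y\preceq\operatorname{diag}(p_i\operatorname{Cov}Y_i)$, then for measurable $\phi_i\ge0$,

$$\mathbb E\prod_i\phi_i(Y_i)\le\prod_i\big(\mathbb E\phi_i(Y_i)^{p_i}\big)^{1/p_i}.\tag{A.1}$$

**Lemma A.1.** *Let $(Y_i,X_i)_{i\le n}$ be jointly Gaussian vectors, with $X_i$ independent of $Y_i$ for each $i$. Suppose $p_i\ge1$, $W_i\succeq\operatorname{Cov}X_i$, and*

$$\operatorname{Cov}Y\preceq\operatorname{diag}(p_i\operatorname{Cov}Y_i),\qquad\operatorname{Cov}X\preceq\operatorname{diag}(p_iW_i).$$

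*Let $X_i'\sim N(0,W_i)$ be independent of $Y_i$. If each $F_i$ is convex in its second argument, then*

$$\log\mathbb Ee^{\sum_iF_i(Y_i,X_i)}\le\sum_i\frac1{4p_i}\log\mathbb Ee^{4p_iF_i(Y_i,X_i')}.$$

*Proof.* Obtain $X_i'$ by adding to $X_i$ fresh Gaussian noise of covariance $W_i-\operatorname{Cov}X_i$. By Jensen's inequality the left side does not decrease. Now $\operatorname{Cov}X'\preceq\operatorname{diag}(2p_iW_i)$. Since $\operatorname{Var}(U+V)\le2\operatorname{Var}U+2\operatorname{Var}V$, the blocks $(Y_i,X_i')$ satisfy the hypothesis of (A.1) with exponents $4p_i$. ∎

**Lemma A.2.** *Let $G,X\in\mathbb R^n$ be jointly Gaussian, with $\operatorname{Var}G_i=1$, $\operatorname{Var}X_i\le w_i$, $\operatorname{Cov}G\preceq MI$ and $\operatorname{Cov}X\preceq M\operatorname{diag}(w_i)$. If $|\phi_i|\le1$ and $|\psi_i|\le b_i$, then the sum $\sum_i(\phi_i(G_i)X_i+\psi_i(G_i))$, after centering, has proxy $M\sum_i(w_i+b_i^2)$.*

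*Proof.* Write $X_i=\rho_iG_i+X_i^\perp$ with $X_i^\perp$ independent of $G_i$. Then $\rho_i^2\le w_i$, so $\operatorname{Cov}X^\perp\preceq4M\operatorname{diag}(w_i)$. Apply Lemma A.1 to $(G_i,X_i^\perp)$ with $p_i=4M$ and $W_i=w_i$. Replacing $X_i^\perp$ by $X_i'$ preserves the mean of the $i$th summand, and its sub-Gaussian norm is at most $\mathrm C(\sqrt{w_i}+b_i)$. ∎

We also record five elementary facts.

**(F1)** If $G$ is Gaussian with unit variances and $\operatorname{Cov}G\preceq MI$, then $\operatorname{Var}\sum_i\phi_i(G_i)\le M\sum_i\operatorname{Var}\phi_i(G_i)$. To see this, expand in Hermite polynomials. By Schur's theorem, every entrywise positive integer power of $\operatorname{Cov}G$ has norm at most $M$.

**(F2)** A Gaussian vector $z$ with $\operatorname{Cov}z\preceq I/4$ satisfies $\mathbb Ee^{\|z\|^2}\le e^{2\mathbb E\|z\|^2}$.

**(F3)** For a scalar $X$ and a vector $Y$, $\|\operatorname{Cov}(X,Y)\|^2\le\operatorname{Var}X\cdot\|\operatorname{Cov}Y\|$.

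**(F4)** Let $\mathcal F_0\supset\mathcal F_1\supset\cdots$. Suppose $D_q$ is $\mathcal F_q$-measurable, $V_q$ is $\mathcal F_{q+1}$-measurable, and $\log\mathbb E[e^{D_q}\mid\mathcal F_{q+1}]\le V_q$. Iterated conditioning and Cauchy–Schwarz give, for finite sums,

$$\mathbb Ee^{\sum_q(D_q-V_q)}\le1,\qquad\mathbb Ee^{\frac12\sum_qD_q}\le\big(\mathbb Ee^{\sum_qV_q}\big)^{1/2}.$$

**(F5)** Let $H\ge1$ and suppose $U$ has proxy $\tau^2$ at $\mu=\pm\sqrt H/\tau$. Then $U^2\le\tau^2(\mathrm CH+\chi)$ for some $\chi\ge0$ with $\mathbb E\chi\le8e^{-H}$. Indeed, $W=\sqrt H|U|/\tau$ satisfies $\mathbb Ee^W\le2e^{\mathrm C'H}$, and we may take $\chi=2(W-(\mathrm C'+1)H)_+^2$.

### A.2 Decomposition of the Sensing Matrix

The first lemma is a version of the Barthe–Forster theorem [3, 11]. We prove the form we need.

**Lemma A.3.** *Let $V\subset\mathbb R^n$ be a subspace and let $\ell_i>0$ satisfy $\sum_i\ell_i\le\dim V$. There is a nonzero $\Gamma\succeq0$ with range in $V$ and $\Gamma\preceq\operatorname{diag}(\Gamma_{ii}/\ell_i)$.*

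*Proof.* For a subspace $W$, let $\ell(W)$ be the total weight of the coordinates that do not vanish identically on $W$. Choose a nonzero $W\subset V$ of least dimension $m$ subject to $\ell(W)\le\dim W$. Discard the coordinates that vanish on $W$, and increase the other weights until they sum to $m$. This only strengthens the conclusion. Every nonzero proper subspace $W'\subset W$ has $\ell(W')>\dim W'$.

Let $B$ have orthonormal columns spanning $W$, and rows $b_i$. On positive definite $m\times m$ matrices consider the scale-invariant function

$$\Psi(P)=\sum_i\ell_i\log(b_i^\top Pb_i)-\log\det P.$$

Take a minimizing sequence with eigenvalues $1=\nu_1\ge\dots\ge\nu_m$ and with eigenvectors converging to $u_1,\dots,u_m$. Let $r(i)$ be the first $r$ with $\langle b_i,u_r\rangle\ne0$. Eventually $b_i^\top Pb_i/\nu_{r(i)}$ is bounded away from zero. With $W_r=B\operatorname{span}(u_1,\dots,u_r)$, summation by parts gives

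$$\Psi(P)\ge\sum_{r<m}(\ell(W_r)-r)\log\frac{\nu_r}{\nu_{r+1}}-O(1).$$

The coefficients are positive, so the condition numbers stay bounded and a minimizer $P$ exists. It satisfies $\sum_i\ell_ib_ib_i^\top/(b_i^\top Pb_i)=P^{-1}$.

Put $\Gamma=BPB^\top$ and $F=\operatorname{diag}(\ell_i/\Gamma_{ii})^{1/2}BP^{1/2}$. Then $F^\top F=I$. Hence $FF^\top\preceq I$, which is the claim. ∎

**Lemma A.4.** *Let $L\ge1$ and let $\pi$ be a probability vector on $\{1,\dots,d\}$. In law, $A=\sum_{q=0}^LA^{(q)}$ for independent Gaussian matrices with the following properties. Put $g^{(q)}=A^{(q)}\bar x$ and $v_{ijq}=\operatorname{Var}\sum_{l\ge q}A_{ij}^{(l)}$. Then*

$$\sum_iv_{ijq}\le\sigma^22^{-q}n\quad(q\ge0),\qquad\sum_jv_{ijq}\le2^{-q}n\quad(q\ge1).\tag{A.2}$$

*For $q<L$,*

$$\operatorname{Cov}g^{(q)}\preceq\operatorname{diag}\big(M_{iq}\operatorname{Var}g_i^{(q)}\big),\qquad M_{iq}:=\frac{4}{2^{-q}+\sigma^{-2}\sum_j\pi_jv_{ijq}}\in[2,2^{q+2}].\tag{A.3}$$

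*Proof.* Gaussian regression on $g=A\bar x$ gives $A=\mathcal L(g)+A^\perp$, with $\mathcal L$ linear and $A^\perp$ independent of $g$. Here $A^\perp\bar x=0$, and $\mathcal L(z)\bar x=z$ on the range of $\Sigma_0:=\operatorname{Cov}g$.

We construct $\Sigma_0\succeq\dots\succeq\Sigma_L\succeq0$ with $\operatorname{rank}\Sigma_q\le2^{-q}n$. Suppose $\Sigma_q$ is given. Set $v_{ij0}=1$, and for $q\ge1$ set $v_{ijq}=\operatorname{Var}\mathcal L(z)_{ij}$ with $z\sim N(0,\Sigma_q)$. The covariance of a column of $\mathcal L(z)$ has norm at most $\sigma^2$, and that of a row has norm at most one. Both have rank at most $2^{-q}n$. This proves (A.2), and therefore $\sum_i1/M_{iq}\le2^{-q-1}n$.

Start from $\Sigma_q$. While the current matrix has rank above $2^{-q-1}n$, apply Lemma A.3 to its range with $\ell_i=1/M_{iq}$. Subtract the largest multiple of $\Gamma$ that leaves a positive semidefinite matrix. Each step lowers the rank. Call the final matrix $\Sigma_{q+1}$. The inequality in Lemma A.3 is linear in $\Gamma$, so $\Sigma_q-\Sigma_{q+1}$ satisfies it too.

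Finally, set $\Sigma_{L+1}=0$ and take $g^{(q)}\sim N(0,\Sigma_q-\Sigma_{q+1})$, independent of each other and of $A^\perp$. Put $A^{(q)}=\mathcal L(g^{(q)})$, and add $A^\perp$ to $A^{(0)}$. ∎

### A.3 A Martingale Expansion

Apply Lemma A.4 with $L=\max\{1,\lceil\log_2\kappa\rceil\}$. The vector $\pi$ is chosen later. Put $K=2^L$, so that $\kappa\le K\le2\sigma^2k$. Write $f_i$ for $f_i(g_i)$, and $a_i^{(q)}$ for row $i$ of $A^{(q)}$.

To *standardize* a Gaussian variable is to divide it by its standard deviation. A zero variable is replaced by a fresh standard normal one. For $q<L$, let $G_{iq}$ be the standardization of $g_i^{(q)}$, regarded as part of layer $q$. By (A.3), $\operatorname{Cov}(G_{\cdot q})\preceq\operatorname{diag}(M_{iq})$. Also, if we sum $g^{(l)}$ over any set of layers below $L$ and standardize each coordinate, the covariance is at most $2KI$.

Let $\mathcal F_q$ be generated by the layers $l\ge q$, and let $\mathbb E_q$ be the corresponding conditional expectation. Define

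$$m_{iq}=\mathbb E_qf_i,\qquad\Delta_{iq}=m_{iq}-m_{i,q+1},\qquad\bar a_{iq}=\sum_{q\le l<L}a_i^{(l)},\qquad b_{iq}=\mathbb E_q\Big[f_i\sum_{l<q}a_i^{(l)}\Big].$$

Both $m_{iq}$ and $b_{iq}$ are functions of $\sum_{l\ge q}g_i^{(l)}$. Let $\hat g_{iq}$ be the standardization of $\sum_{l<q}g_i^{(l)}$, and let $\beta_{iq}=\operatorname{Cov}(\hat g_{iq},a_i)\in\mathbb R^d$. Regression gives $b_{iq}=\beta_{iq}\,\mathbb E_q[f_i\hat g_{iq}]$. Writing a middle index $j$ for the $j$th coordinate, and using (F3),

$$|b_{ijq}|\le|\beta_{ijq}|,\qquad\sum_j\beta_{ijq}^2\le1.\tag{A.4}$$

Since $\mathbb E_q[f_i\bar a_{i0}]=m_{iq}\bar a_{iq}+b_{iq}$, we have

$$Z=Z'+Z''+\sum_{q<L}D_q,\qquad D_q=(\mathrm{Id}-\mathbb E_{q+1})\sum_i(m_{iq}\bar a_{iq}+b_{iq}),\tag{A.5}$$

where $Z'$ and $Z''$ are the centered versions of $\sum_if_ia_i^{(L)}$ and $\sum_ib_{iL}$.

Apply Lemma A.2 twice, with $G=g$ and $M=2K$. First take $X_i=A_{ij}^{(L)}$ and $w_i=v_{ijL}+\sigma^2/K$. Then take $X_i=\beta_{ijL}\hat g_{iL}$ and $w_i=\beta_{ijL}^2$, and use conditional Jensen. We obtain

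$$Z_j'\text{ has proxy }\sigma^2n,\qquad Z_j''\text{ has proxy }K\sum_i\beta_{ijL}^2.\tag{A.6}$$

### A.4 Proof of Proposition 3.6(b)

Take any $\pi$ and fix $j$. Conditionally on $\mathcal F_{q+1}$, apply Lemma A.2 with

$$G=G_{\cdot q},\quad X_i=A_{ij}^{(q)},\quad M=2^{q+2},\quad w_i=v_{ijq}+\sigma^22^{-q},$$

and with $\phi_i=m_{iq}$, $\psi_i=m_{iq}\bar a_{ij,q+1}+b_{ijq}$. By (A.2) and (A.4), coordinate $j$ of $D_q$ has conditional proxy

$$\sigma^2n+2^q\sum_i\bar a_{ij,q+1}^2+2^q\sum_i\beta_{ijq}^2.$$

Summed over $q<L$, the middle terms form the squared norm of a Gaussian vector. Its mean is at most $L\sigma^2n$, and the covariance of the vector has norm at most $\sum_{q<L}2^q\sigma^2\le K\sigma^2$. By (F4), (F2) and (A.6), $Z_j$ has proxy

$$\tau_j^2=L\sigma^2n+\sum_{q\le L}2^q\sum_i\beta_{ijq}^2\qquad\text{for }\mu^2\le\frac{\mathrm c}{K\sigma^2}.$$

By (A.4), the second term sums over $j$ to at most $2Kn$. Hence $\sum_{j\in T}\tau_j^2\le6kL\sigma^2n$ for $|T|\le2k$, and $\sum_j\tau_j^2\le5dL\sigma^2n$.

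Put $H=h+t$. The assumption on $n$ places $\pm\sqrt H/\tau_j$ in the permitted range. By (F5),

$$\|Z\|_{(2k)}^2\le\mathrm CL\sigma^2nkH+\sum_j\tau_j^2\chi_j.$$

The last sum has mean at most $\mathrm CL\sigma^2nk\,e^{-t}$. Markov's inequality and $L\le\mathrm C\log(e\kappa)$ finish the proof. ∎

### A.5 Proof of Proposition 3.6(a)

Let $T$ index the $\min\{2k,d\}$ entries of $Z$ of largest magnitude, with ties broken lexicographically. We may assume $\mathbb E\|Z_T\|^2>0$. Choose

$$\pi_j=\frac{\mathbb E[Z_j^2\mathbf 1_{j\in T}]}{\mathbb E\|Z_T\|^2}.$$

This vector is deterministic and depends only on the law of $Z$, so it may be used in Lemma A.4.

For $l<L$, regress each row of a layer on its own inner product:

$$a_i^{(l)}=\rho_{il}G_{il}+\eta_i^{(l)},\qquad\zeta_{iq}=\sum_{q\le l<L}\rho_{il}G_{il},\qquad\bar\eta_{iq}=\sum_{q\le l<L}\eta_i^{(l)}.$$

Then $\bar a_{iq}=\zeta_{iq}+\bar\eta_{iq}$. For each fixed $i$, the family $(\eta_i^{(l)})_l$ is independent of $(G_{il})_l$ and $g_i^{(L)}$. Moreover $\operatorname{Cov}\bar\eta_{iq}\preceq I$, and $\zeta_{iq}$ is the image of $(G_{il})_{q\le l<L}$ under a linear contraction. In particular, $\mathbb E\|\zeta_{iq}\|^2\le L-q$.

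Set $\Lambda=\mathrm c_0n/(kh)$, with $\mathrm c_0$ a small absolute constant. Taking $\mathrm C_0\ge1/\mathrm c_0$ ensures $\Lambda\ge\sigma^2$. Call $(i,j,q)$ *heavy* if $2^qv_{ijq}>\Lambda$, and *light* otherwise. No triple with $q=0$ is heavy. By (A.2),

$$\#\{j:(i,j,q)\text{ is heavy}\}\le n/\Lambda\qquad\text{for all }i,q.\tag{A.7}$$

Substitute $m_{iq}=m_{i,q+1}+\Delta_{iq}$ in (A.5). Since $\mathbb E_{q+1}[\Delta_{iq}\bar\eta_{iq}]=0$,

$$Z=Z'+Z''+Z^{\rm lin}+Z^{\rm reg}+Z^{\rm heavy}+Z^{\rm light}.\tag{A.8}$$

Here, with all sums over $q<L$,

$$Z^{\rm lin}=\sum_{q,i}m_{i,q+1}a_i^{(q)},\qquad Z^{\rm reg}=\sum_{q,i}(\mathrm{Id}-\mathbb E_{q+1})(b_{iq}+\Delta_{iq}\zeta_{iq}),$$

and $Z_j^{\rm heavy}$, $Z_j^{\rm light}$ are the sums of $\Delta_{iq}\bar\eta_{ijq}$ over heavy and light triples.

Given $\mathcal F_{q+1}$, the $(q,i)$ summand of $Z^{\rm reg}$ is a function of $G_{iq}$. Orthogonality of martingale differences, (F1), (A.4) and (A.6) give

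$$\mathbb E\|Z''\|^2+\mathbb E\|Z^{\rm reg}\|^2\le\mathrm CKn+\mathrm Cn\sum_{q<L}2^q(L-q)\le\mathrm CKn.\tag{A.9}$$

The next three lemmas treat the remaining terms.

**Lemma A.5.** *$Z_j^{\rm lin}$ has proxy $\sigma^2n$ for $\mu^2\le\mathrm c/(K\sigma^2)$.*

*Proof.* Let $B_q=\operatorname{Cov}(A^{(q)}e_j)$, so $\sum_qB_q\preceq\sigma^2I$. View $f,m_q,\Delta_q$ as vectors in $\mathbb R^n$, and put $Q=\sum_{q<L}m_{q+1}^\top B_qm_{q+1}$. By (F4),

$$\mathbb Ee^{\mu Z_j^{\rm lin}}\le\big(\mathbb Ee^{2\mu^2Q}\big)^{1/2}.$$

Convexity gives $f^\top B_qf\ge m_{q+1}^\top B_qm_{q+1}+2m_{q+1}^\top B_q\sum_{l\le q}\Delta_l$. Summing over $q$,

$$Q+2R\le\sigma^2n,\qquad R:=\sum_{l<L}\langle\Delta_l,w_l\rangle,\qquad w_l:=\sum_{l\le q<L}B_qm_{q+1}.$$

The vector $w_l$ is $\mathcal F_{l+1}$-measurable, and Cauchy–Schwarz gives $\|w_l\|^2\le\sigma^2Q$. By Lemma A.2 with $X=0$, the $l$th term of $R$ has conditional proxy $2^l\|w_l\|^2$. So (F4) gives

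$$\mathbb E\exp(-\nu R-\mathrm C\nu^2K\sigma^2Q)\le1.$$

For $0\le\nu\le1/(4\mathrm CK\sigma^2)$, it follows that $\mathbb Ee^{\nu Q/4}\le e^{\nu\sigma^2n/2}$. Take $\nu=8\mu^2$. ∎

**Lemma A.6.** $\mathbb E\|Z^{\rm heavy}\|^2\le\mathrm Cn(\sigma^2n/\Lambda+K)$.

*Proof.* Work conditionally on $\mathcal F_L$ and fix $q<L$. Let $X_{i1}$ be the standardization of $\sum_{q<l<L}g_i^{(l)}$, and let $X_{i2}=G_{iq}$. The vectors $X_{\cdot1}$ and $X_{\cdot2}$ are independent, and each has covariance at most $2KI$. We can write $\Delta_{iq}=\phi_i(X_{i1},X_{i2})$. Abbreviate

$$\delta_i^2=\mathbb E\phi_i^2,\quad\eta_{ij}=\bar\eta_{ijq},\quad r_{ii'a}=\operatorname{Cov}(X_{ia},X_{i'a}),\quad I_j=\{i:(i,j,q)\text{ is heavy}\}.$$

Since $\eta_{ij}$ is independent of $X_i$, Gaussian integration by parts gives, for polynomial $\phi_i,\phi_{i'}$,

$$\begin{aligned}\mathbb E[\phi_i\phi_{i'}\eta_{ij}\eta_{i'j}]={}&\operatorname{Cov}(\eta_{ij},\eta_{i'j})\,\mathbb E[\phi_i\phi_{i'}]\\&+\sum_{a,b=1}^2\operatorname{Cov}(X_{ia},\eta_{i'j})\operatorname{Cov}(X_{i'b},\eta_{ij})\,\mathbb E[\partial_a\phi_i\,\partial_b\phi_{i'}].\end{aligned}$$

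In terms of orthonormal Hermite coefficients, the last expectation equals

$$\sum_{e\in\mathbb Z_{\ge0}^2}r_{ii'1}^{e_1}r_{ii'2}^{e_2}\sqrt{(e_a+1)(e_b+1)}\ \hat\phi_i(e+\mathbf e_a)\,\hat\phi_{i'}(e+\mathbf e_b),$$

where $\mathbf e_1,\mathbf e_2$ are the coordinate vectors. Because $(u+1)|r|^u\le1/(1-|r|)$ for integers $u\ge0$, its absolute value is at most $\delta_i\delta_{i'}[(1-|r_{ii'a}|)(1-|r_{ii'b}|)]^{-1/2}$.

Define

$$t_{ii'aj}=\frac{|\operatorname{Cov}(X_{ia},\eta_{i'j})|}{\sqrt{1-|r_{ii'a}|}}.$$

When $|r_{ii'a}|=1$ the numerator vanishes, and we set $t_{ii'aj}=0$. We have shown

$$\mathbb E[\phi_i\phi_{i'}\eta_{ij}\eta_{i'j}]\le\operatorname{Cov}(\eta_{ij},\eta_{i'j})\,\mathbb E[\phi_i\phi_{i'}]+\delta_i\delta_{i'}\sum_{a,b}t_{ii'aj}\,t_{i'ibj}.$$

Both sides are $L^2$-continuous in $\phi_i$ and $\phi_{i'}$, again by the independence of $\eta_{ij}$ and $X_i$. So the inequality holds without the polynomial assumption. Summing, and applying the arithmetic–geometric mean inequality,

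$$\sum_j\mathbb E\Big(\sum_{i\in I_j}\phi_i\eta_{ij}\Big)^2\le\sum_j\mathbb E\big[\phi_{I_j}^\top\operatorname{Cov}(\eta_{\cdot j})\phi_{I_j}\big]+2\sum_{i,a}\delta_i^2\sum_{j:\,i\in I_j}\sum_{i'}t_{ii'aj}^2.\tag{A.10}$$

*The first sum.* We have $\operatorname{Cov}(\eta_{\cdot j})\preceq2\sigma^2I+2\operatorname{Cov}(\zeta_{\cdot jq})$. Also $\mathbb E\phi\phi^\top\preceq2^{q+2}I$, by (F1) applied given $\mathcal F_{q+1}$. With (A.7), the first sum is at most

$$\frac{2\sigma^2n}{\Lambda}\sum_i\delta_i^2+2^{q+3}n(L-q).$$

*The second sum.* Fix $i$ and $a$. Since $\sum_{i'}r_{ii'a}^2\le2K$, at most $8K$ indices $i'$ have $|r_{ii'a}|>1/2$. In the definition of $t_{ii'aj}$ we may replace $X_{ia}$ by $X_{ia}-r_{ii'a}X_{i'a}$, whose variance is $1-r_{ii'a}^2$. So (F3) gives $\sum_jt_{ii'aj}^2\le2$, and these indices contribute at most $16K$.

For all other $i'$,

$$t_{ii'aj}^2\le4\operatorname{Cov}(X_{ia},\bar a_{i'jq})^2+4\operatorname{Cov}(X_{ia},\zeta_{i'jq})^2.$$

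By (F3), the first term sums over $i'$ to at most $4\sigma^2$ for each $j$. By the contraction property and (F3), the second sums over all $i'$ and $j$ to at most $4\sum_{i',l}\operatorname{Cov}(X_{ia},G_{i'l})^2\le8K$.

Thus the left side of (A.10) is at most

$$\mathrm C(\sigma^2n/\Lambda+K)\sum_i\mathbb E_L\Delta_{iq}^2+\mathrm C2^qn(L-q).$$

Different layers contribute orthogonal martingale differences, and $\sum_q\mathbb E_L\Delta_{iq}^2\le1$. Summing over $q$ proves the lemma. ∎

**Lemma A.7.** *There are deterministic $\tau_j^2\ge\sigma^2n$ with $\sum_j\pi_j\tau_j^2\le21\sigma^2n$ such that $Z_j^{\rm light}$ has proxy $\tau_j^2$ for $\mu^2\le\mathrm c/(K\Lambda)$.*

*Proof.* Put $u_{ijq}=M_{iq}v_{ijq}+\sigma^2$. By (A.3), $\sum_j\pi_ju_{ijq}\le5\sigma^2$. Light triples have $u_{ijq}\le5\Lambda$.

*Step 1: conditional variances.* Let $q_i$ be the largest $q\le L$ with $\operatorname{Var}\sum_{l\ge q}g_i^{(l)}\ge1/2$. For $q<L$ define

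$$\alpha_{iq}=\begin{cases}\mathbb E_{q+1}\Delta_{iq}^2,&q<q_i,\\1,&q=q_i,\\2\operatorname{Var}g_i^{(q)},&q>q_i.\end{cases}$$

For $q>q_i$, the function $m_{iq}$ is $f_i$ smoothed by a Gaussian of variance above $1/2$, so it is $\sqrt2$-Lipschitz. In all cases, therefore,

$$\mathbb E_{q+1}\Delta_{iq}^2\le\alpha_{iq}\le1,\qquad\mathbb E_{l+1}\sum_{q\le l}\alpha_{iq}\le3.\tag{A.11}$$

Each $\alpha_{iq}$ is $\mathcal F_{q+1}$-measurable and is a function of $Y_i:=(\sum_{l\ge r}g_i^{(l)})_{r\le q_i}$. Set

$$\tau_j^2=\sigma^2n+\sum_i\sum_{q<L}u_{ijq}\,(\mathbb E\alpha_{iq}+2^{q-L}).$$

The factors in parentheses do not depend on $j$ and sum over $q$ to at most $4$. This gives $\sum_j\pi_j\tau_j^2\le21\sigma^2n$.

From now on fix $j$ and drop it from the notation. Sums over $q$ run over light triples only.

*Step 2: one layer.* For every $l<L$,

$$\operatorname{Cov}\eta^{(l)}\preceq\operatorname{diag}\big(2\sigma^2+2M_{il}\operatorname{Var}A_{ij}^{(l)}\big).\tag{A.12}$$

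Given $\mathcal F_{q+1}$, apply Lemma A.1 to $(G_{iq},\eta_i^{(q)})$ with $p_i=2M_{iq}$ and $W_i=u_{iq}/M_{iq}$. Integrating out $X_i'$ gives

$$\log\mathbb E_{q+1}e^{\mu\sum_i\Delta_{iq}\bar\eta_{iq}}\le\sum_i\frac1{8M_{iq}}\log\mathbb E_{q+1}e^{z_i\Delta_{iq}+w_i\Delta_{iq}^2},$$

where $i$ runs over light triples, $z_i=8\mu M_{iq}\bar\eta_{i,q+1}$, and $w_i=32\mu^2M_{iq}u_{iq}\le1$.

For centered $|\Delta|\le2$ with variance at most $\alpha$, and $0\le w\le1$,

$$\log\mathbb Ee^{z\Delta+w\Delta^2}\le\mathrm C\big((z^2+w)\alpha+(z^2-1)_+\big).$$

This follows from Taylor expansion if $z^2\le2$, and from the bound $2|z|+4$ otherwise. Hence (F4) gives, for some $\mathrm C_1\ge1$,

$$\log\mathbb Ee^{\mu Z^{\rm light}/2}\le\tfrac12\log\mathbb Ee^{\mathrm C_1\sum_iF_i},\tag{A.13}$$

where

$$F_i=\sum_q\Big[\mu^2\alpha_{iq}\big(u_{iq}+M_{iq}\bar\eta_{i,q+1}^2\big)+\big(64\mu^2M_{iq}\bar\eta_{i,q+1}^2-M_{iq}^{-1}\big)_+\Big].$$

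*Step 3: separating the rows.* The variable $F_i$ is a function of $Y_i$ and $X_i:=(\eta_i^{(l)})_{l<L}$. It is convex in $X_i$, and $X_i$ is independent of $Y_i$.

A linear functional of $Y_i$ has the form $\ell_i=\sum_lc_{il}g_i^{(l)}$ with $c_{il}$ constant for $l\ge q_i$. Thus $c_{iL}^2\le2\operatorname{Var}\ell_i$. Using $\operatorname{Cov}g^{(L)}\preceq KI$ and (A.3), we get $\operatorname{Var}\sum_i\ell_i\le4K\sum_i\operatorname{Var}\ell_i$.

By this and (A.12), Lemma A.1 applies with $p_i=4K$ and with $W_i$ diagonal, with entries $\operatorname{Var}A_{ij}^{(l)}+\sigma^22^{-l}$. Therefore

$$\log\mathbb Ee^{\mathrm C_1\sum_iF_i}\le\frac1{16K}\sum_i\log\mathbb Ee^{16\mathrm C_1KF_i'}.\tag{A.14}$$

In $F_i'$ the process $\bar\eta_i$ is replaced by a process $\bar\eta_i'$ with independent increments, which we may take independent of all the layers. It satisfies $\operatorname{Var}\bar\eta_{i,q+1}'\le v_{iq}+\sigma^22^{-q}$.

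*Step 4: one row.* Drop $i$. Put $\mathrm C_2=1024\mathrm C_1$ and

$$z_q=(\mathrm C_2K\mu^2M_q)^{1/2}\,\bar\eta_{q+1}',\qquad c_q=4\mathrm C_2K\mu^2u_q.$$

Then $\mathbb Ez_q^2\le c_q$, and $16\mathrm C_1KF'\le\Xi_1+\Xi_2$, where

$$\Xi_1=\sum_q\alpha_q(c_q+z_q^2),\qquad\Xi_2=\sum_q(z_q^2-2^{L-q})_+.$$

Lightness gives $0\le\mathbb Ez_qz_{q'}\le8\mathrm C_2K\mu^2\Lambda\,2^{-|q-q'|/2}$. If the constant in the range of $\mu$ is small enough, then $\operatorname{Cov}z\preceq I/16$ and $c_q\le1/36$.

To bound $\Xi_1$, let $S_l=6\sum_{q\le l}c_q\alpha_q$ and $S_{-1}=0$. Integrating out $z$ by (F2) gives $\mathbb Ee^{2\Xi_1}\le\mathbb Ee^{S_{L-1}}$. By (A.11), $\mathbb E_{l+1}S_l\le1/2$. Each increment of $S$ is at most $1/6$, so

$$e^{S_l}\le1+\frac43\sum_{q\le l}6c_q\alpha_q\,e^{S_{q-1}}.$$

As in Khas'minskii's lemma, induction on $l$ now gives $\mathbb E_{l+1}e^{S_l}\le1+4\,\mathbb E_{l+1}S_l\le3$. Consequently

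$$\mathbb Ee^{2\Xi_1}\le1+24\sum_qc_q\,\mathbb E\alpha_q.$$

To bound $\Xi_2$, sum over the possible sets $J$ of indices at which the positive part is nonzero. By (F2),

$$\mathbb Ee^{4\Xi_2}\le\sum_J\mathbb Ee^{4\sum_{q\in J}(z_q^2-2^{L-q})}\le\prod_{q<L}\big(1+e^{1-2^{L-q}}\big)\le\mathrm C.$$

Also $(z_q^2-2^{L-q})_+\le2^{q-L}z_q^4$, so $\|\Xi_2\|_{L^2}\le\mathrm C\sum_q2^{q-L}c_q$. The inequality $e^x\le1+xe^x$ and Cauchy–Schwarz give

$$\mathbb Ee^{2\Xi_2}\le1+\mathrm C\sum_q2^{q-L}c_q.$$

Combining the two bounds by Cauchy–Schwarz,

$$\log\mathbb Ee^{\Xi_1+\Xi_2}\le\mathrm CK\mu^2\sum_qu_q(\mathbb E\alpha_q+2^{q-L}).$$

Substitution into (A.14) and (A.13) proves the lemma. ∎

*Completion of the proof.* Write (A.8) as $Z=U+V$, where $U=Z'+Z^{\rm lin}+Z^{\rm light}$. By (A.9), Lemma A.6 and the choice of $\Lambda$,

$$\mathbb E\|V\|^2\le\mathrm C\sigma^2nkh.$$

By (A.6) and Lemmas A.5 and A.7, $U_j$ has proxy $\tau_j^2$ for $\mu^2\le\mathrm c/(K\Lambda)$, where $\mathrm c$ does not depend on $\mathrm c_0$. Since $K\Lambda h/\tau_j^2\le2\mathrm c_0$, a small $\mathrm c_0$ lets us apply (F5) with $H=h$. This gives

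$$\mathbb E\sum_{j\in T}U_j^2/\tau_j^2\le\mathrm Ckh+8de^{-h}\le\mathrm Ckh.$$

Finally, Cauchy–Schwarz and the definition of $\pi$ give

$$\begin{aligned}\mathbb E\|Z_T\|^2&=\mathbb E\sum_{j\in T}Z_j(U_j+V_j)\\&\le\big(\mathbb E\|Z_T\|^2\big)^{1/2}\Big[\Big(\mathrm Ckh\sum_j\pi_j\tau_j^2\Big)^{1/2}+\big(\mathbb E\|V\|^2\big)^{1/2}\Big].\end{aligned}$$

Hence $\mathbb E\|Z_T\|^2\le\mathrm C\sigma^2nkh$. ∎

### A.6 Proof of Theorem 3.1 and Theorem 4.3

Let $e=\frac1nA^\top y-\lambda\bar x$, and let $z$ be feasible for (2.2). Optimality of $\hat x$ gives

$$\frac\lambda2\big(\|\hat x-\bar x\|^2-\|z-\bar x\|^2\big)\le\langle e,\hat x-z\rangle\le\|e\|_{(2k)}\big(\|\hat x-\bar x\|+\|z-\bar x\|\big).$$

Therefore

$$\|\hat x-\bar x\|\le\|z-\bar x\|+\frac2\lambda\|e\|_{(2k)}.\tag{A.15}$$

By (A1), we may write $y_i=f_i(g_i)$ with $f_i=\operatorname{sign}(\theta_i-\varepsilon_i)$, where the $\varepsilon_i$ are uniform on $[-1,1]$ and independent of each other and of $A$. Since $a_i-g_i\bar x$ is independent of $g_i$,

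$$\mathbb E[y_ia_i\mid\varepsilon]=\tilde\lambda_i\bar x,\qquad\tilde\lambda_i:=\mathbb E[g_if_i(g_i)\mid\varepsilon_i].$$

The $\tilde\lambda_i$ are independent, lie in $[-1,1]$, and have means $\lambda_i$. With $Z$ defined conditionally on $\varepsilon$,

$$\|e\|_{(2k)}\le\frac1n\|Z\|_{(2k)}+\Big|\frac1n\sum_i(\tilde\lambda_i-\lambda_i)\Big|.$$

The last term has mean square at most $1/n$. By Hoeffding's inequality, it is at most $\mathrm C\sqrt{(1+t)/n}$ with probability at least $1-e^{-t}/2$.

For Theorem 3.1, take $z=\bar x$ and apply Proposition 3.6 given $\varepsilon$, with $t+1$ in part (b). If its condition on $n$ fails, the corresponding bound is trivial, because $\lambda\le1$ and $\|\hat x-\bar x\|\le2$.

For Theorem 4.3, use $\|Z\|_{(2k)}\le\|Z\|_{(2k')}$ and argue in the same way with $k'$ in Proposition 3.6(a). ∎

### A.7 Proof of Proposition 3.5

The first claim follows from the standard Fano argument; compare [19]. Take $\theta_i(u)=\theta(u):=2\sqrt e\,\lambda_0\sin u$. Then $\lambda=2\lambda_0$ and $|\theta|\le1/2$. The Kullback–Leibler divergence between the data laws under signals $x$ and $x'$ is at most

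$$\mathrm C\sum_i\mathbb E\big(\theta(\langle a_i,x\rangle)-\theta(\langle a_i,x'\rangle)\big)^2\le\mathrm Cn\lambda_0^2\|x-x'\|^2.$$

Only the marginal laws of the rows enter this bound.

The $(k-1)$-sparse unit vectors in $\mathbb R^{d-1}$ contain a $1/2$-separated set of size at least $\max\{4,e^{\mathrm ckh}\}$, where $h=\log(ed/k)$. For $z$ in this set consider the signal $(\sqrt{1-\delta^2},\delta z)$, with $\delta^2=\min\{1,\mathrm c'kh/(n\lambda_0^2)\}$. These signals are $\delta/2$-separated. If there are $N+1$ of them and $\mathrm c'$ is small, their pairwise divergences are at most $\frac1{10}\log N$. By Fano's inequality [21, Theorem 2.5], every estimator has error at least $\delta/4$ with probability at least $\mathrm c$ under one of them. So $\mathcal R\ge\mathrm c\delta^2$.

For the second claim, take $n/m$ independent rows and repeat each $m$ times, so that $\sigma^2=m$. Partition $\mathbb R$ into intervals of length $\gamma$. On each interval let $\theta^\gamma$ be an independent random sign, whose mean is the value of $\theta$ at the left endpoint. Use $\theta^\gamma$ for all rows. Repeated rows then carry identical labels.

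Let $\gamma\to0$. For a fixed signal, distinct rows fall in distinct intervals with probability tending to one. Hence the data law, averaged over $\theta^\gamma$, converges in total variation to that of $n/m$ independent observations from $\theta$, each copied $m$ times. Also, the correlation parameter of $\theta^\gamma$ has mean tending to $2\lambda_0$ and variance tending to zero, so it exceeds $\lambda_0$ with probability tending to one. The loss is bounded and the set of signals is finite. The preceding lower bound therefore applies with $n/m$ in place of $n$. ∎
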